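\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\THB}{\mathrm{TH}}
\newcommand{\step}[1]{\medskip\noindent{\em #1}:\par}

\begin{document}
\title{Capacity of Pairwise Unlinkable Biometric Identification Systems: Low-SNR Limits and Uncomputability Under Noisy Enrollment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study several biometric identification systems that enroll the same individuals, using encoders that may be privately randomized. A graph lists the pairs of systems that must be unlinkable, meaning that the mutual information rate between their records of one individual vanishes. For Gaussian bio-data under noisy enrollment, we give matrix-valued inner and outer bounds on the region of identification, secrecy, template, and privacy-leakage rates. They determine the limit of the normalized region of identification-plus-secrecy rates when the enrollment signal-to-noise ratio (SNR) tends to zero and the identification SNR tends to zero faster. The limit is the set of normalized ranks of projections that are asymptotically orthogonal along the edges. Under noiseless enrollment and vanishing identification SNR, the limit is instead the Lov\'asz theta body of the graph. Using $\mathrm{MIP}^*=\mathrm{RE}$, we then show that no computable formula covers all graphs, even for binary bio-data. For every constant factor, there is one fixed pair of binary symmetric channels for which no algorithm, given the graph, approximates the sum capacity within that factor.
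\end{abstract}

\section{Introduction}

A biometric identification system (BIS) stores a template for each enrolled individual and later recognizes that individual from a new measurement of the same bio-data. Willems et al.\ \cite{willems} found how many individuals it can distinguish. Tuncel \cite{tuncel} added a limit on the template size, and Ignatenko and Willems \cite{iw} added secret data and a limit on privacy leakage. G\"unl\"u and Kramer \cite{gk} treated secrecy and privacy for one individual whose enrollment is noisy. Yachongka and Yagi \cite{yy} determined the joint trade-off of all four rates under noisy enrollment, and the Gaussian version was solved in \cite{yyo}. Each of these regions has a single-letter description.

One reason to limit privacy leakage is that a person presents the same bio-data to many systems. An attacker who obtains two databases should not be able to tell which entries belong to the same person. This property, {\em unlinkability}, is required by the standard ISO/IEC 24745, and ways to measure it are given in \cite{gomez,shahreza}. A bound on the leakage of each template does not ensure it. For identification it is a demanding property: each of two templates must single out its owner when compared with a new measurement, yet the two must not match each other.

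Repeated use of bio-data for key generation and authentication has been studied in \cite{lai,wang,kusters,gunlu}. The closest model is that of G\"unl\"u \cite{gunlu}, who required independent helper data from two enrollments through identical channels and obtained inner and outer bounds. Mutually independent signals about a single hidden state are studied in \cite{he}.

We ask how much identification and secrecy capacity remains when prescribed pairs of systems, the edges of a graph $G$, must be unlinkable. The obvious solution assigns disjoint coordinates of the bio-data to adjacent systems, and it leads to the independent sets of $G$. We prove the following.
\begin{enumerate}[label=\arabic*)]
\item For Gaussian bio-data under noisy enrollment, the four-rate region lies between two regions given by the same matrix constraints. When enrollment becomes very noisy and identification much noisier still, it is asymptotically optimal to assign nearly orthogonal {\em subspaces} to adjacent systems (Theorem \ref{th1}).
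\item For Gaussian bio-data under noiseless enrollment, the normalized region tends to the theta body of $G$ as the identification SNR vanishes. The normalized sum capacity thus tends to the Lov\'asz number $\vartheta(G)$ (Theorem \ref{th2}).
\item For uniform binary bio-data and suitable fixed binary symmetric channels, the sum capacity cannot be computed from $G$. The channels can be chosen to rule out any given approximation factor (Theorem \ref{th3}).
\end{enumerate}
The source in 3) is that of the numerical example in \cite{yy}, with other crossover probabilities. Hence the single-letter theory of one BIS has no effective extension to all families of unlinkable BISs.

The main difficulty is the converse. A template can be an arbitrary hash of the measurement, with no subspace visible in it. We attach to each record a private, simulated identification measurement, and take the covariance matrix of the resulting estimate. This one matrix controls all four rates. A Hermite expansion then shows that adjacent systems have nearly orthogonal matrices when enrollment is very noisy.

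Theorem \ref{th3} rests on $\mathrm{MIP}^*=\mathrm{RE}$ \cite{mip} in its constant-answer form \cite{dong}. The passage from games to orthogonal projections on a graph is due to Man\v{c}inska, Roberson, and Varvitsiotis \cite{mrv}, and gap-preserving reductions to graph problems appear in \cite{cm,mss}. Network coding is known to be undecidable \cite{li}. Closest to our method is \cite{gaussnet}, where orthogonal subspaces and \cite{mip} are used to show that the capacity of Gaussian networks is uncomputable. Here the subspaces have to be extracted from functions of a given source. Moreover, the source of Theorem \ref{th3} is binary, has no rotational symmetry, and does not vary with the instance.

Sect.\ \ref{sec2} sets up the model and Sect.\ \ref{sec3} states the results. The three theorems are proved in Sects.\ \ref{sec4}--\ref{sec6}, and Sect.\ \ref{sec7} lists open questions.

\section{System Model}\label{sec2}

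\subsection{Notation}
Logarithms are natural. Matrices are real unless stated otherwise, $\Id$ is the identity, and $\preceq$ is the positive semidefinite order. A projection always means an orthogonal projection. For a $d\times d$ matrix, put $\tau(A)=\frac1d\tr A$ and $\|A\|_2=\tau(A^{\mathsf T}A)^{1/2}$. For $0\preceq B\preceq\Id$ and $0\le s\le1$, put
\begin{align}
\varphi_s(B)=-\tfrac12\,\tau\big(\log(\Id-sB)\big),
\end{align}
where $\varphi_1(B)=\infty$ if $1$ is an eigenvalue of $B$. Sets converge in the Hausdorff distance.

\subsection{Model Descriptions}
Let $G=(\mathcal V,\mathcal E)$ be a finite simple graph. Each vertex $l$ is a BIS of the kind defined in \cite{yy}. The bio-data sequences $X_i^n$ of the individuals are independent and i.i.d.\ according to $P_X$.

\medskip
\noindent(I) {\em Enrollment Phase}:

System $l$ enrolls the individuals $i=1,\dots,M_{I,l}$. It observes $X_i^n$ through a memoryless channel $P_{Y|X}$ and obtains $Y^n_{l,i}$. From this sequence its encoder produces a template $J_l(i)\in\{1,\dots,M_{J,l}\}$, which is stored, and secret data $S_l(i)\in\{1,\dots,M_{S,l}\}$. The encoder may use private randomness. Channel noise and private randomness are independent across systems and individuals. We call $U_l(i)=(J_l(i),S_l(i))$ the {\em record} of individual $i$. All individuals have the same statistics, so we usually omit $i$.

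\medskip
\noindent(II) {\em Identification Phase}:

An enrolled individual $w$ comes to system $l$, and $X^n_w$ is observed as $Z^n$ through a memoryless channel $P_{Z|X}$ with fresh noise. The decoder estimates $(w,S_l(w))$ from $Z^n$ and the templates of system $l$. Let $P_{e,l}$ be its error probability, maximized over $w$.

\medskip
We write $C=I(Y;Z)$, the largest sum of identification and secrecy rates for one system. Two families with parameters $0<a\le1$ and $0<b<1$ will be used.
\begin{itemize}
\item The {\em Gaussian BIS} has $Y=\sqrt a\,X+\sqrt{1-a}\,N$ and $Z=\sqrt b\,X+\sqrt{1-b}\,N'$, where $X,N,N'$ are independent standard Gaussians. Here $C=-\frac12\log(1-ab)$.
\item The {\em binary BIS} has $X$ uniform on $\{\pm1\}$. Its enrollment and identification channels are binary symmetric, with crossover probabilities $(1-\sqrt a)/2$ and $(1-\sqrt b)/2$.
\end{itemize}
In both, $\E[Y_lY_k]=a$ for $l\ne k$ and $\E[Y_lZ]=\sqrt{ab}$. Enrollment is noiseless when $a=1$.

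\section{Definitions and Main Results}\label{sec3}

\begin{definition}\label{def1}
A nonnegative tuple $(R_{I,l},R_{S,l},R_{J,l},R_{L,l})_{l\in\mathcal V}$ is achievable if, for every $\delta>0$ and all large $n$, there are codes such that every system $l$ satisfies
\begin{align}
P_{e,l}&\le\delta, & \tfrac1n\log M_{I,l}&\ge R_{I,l}-\delta,\label{d1}\\
\tfrac1nI(S_l;J_l)&\le\delta, & \tfrac1nH(S_l)+\delta\ge\tfrac1n\log M_{S,l}&\ge R_{S,l}-\delta,\label{d2}\\
\tfrac1n\log M_{J,l}&\le R_{J,l}+\delta, & \tfrac1nI(X^n;J_l)&\le R_{L,l}+\delta,\label{d3}
\end{align}
and
\begin{align}
\tfrac1nI(U_l;U_k)\le\delta\qquad(\{l,k\}\in\mathcal E).\label{d4}
\end{align}
The capacity region $\mathcal R(G)$ is the closure of the set of achievable tuples. The region $\mathcal C(G)$ is the closure of the set of vectors $(R_l)=(R_{I,l}+R_{S,l})$ that they produce. The average capacity $\bar C(G)$ is the maximum of $\frac1{|\mathcal V|}\sum_lR_l$ over $\mathcal C(G)$.
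\end{definition}

Conditions (\ref{d1})--(\ref{d3}) are those of \cite{yy}, together with the uniformity of the secret required in \cite{iw}. Condition (\ref{d4}) is unlinkability. To see its meaning, let $W$ be uniform among the individuals enrolled in both $l$ and $k$. An attacker who holds $U_l(W)$ and all records of system $k$ learns at most $I(U_l;U_k)\le n\delta$ about $W$.

\begin{definition}
An $\epsilon$-packing of $G$ is a family of matrices $0\preceq B_l\preceq\Id$ $(l\in\mathcal V)$, of a common but arbitrary size, with $\tau(B_lB_k)\le\epsilon$ on every edge. Let $\mathcal Q_\epsilon(G)$ be the closure of the set of their vectors $(\tau(B_l))_l$. Let $\mathcal A_\epsilon(G)$ be the closure of the set of nonnegative tuples for which some $\epsilon$-packing satisfies, for all $l$,
\begin{align}
R_{I,l}+R_{S,l}&\le\varphi_{ab}(B_l),\nonumber\\
R_{J,l}&\ge\varphi_1(B_l)-\varphi_{ab}(B_l)+R_{I,l},\label{region}\\
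R_{L,l}&\ge\varphi_a(B_l)-\varphi_{ab}(B_l)+R_{I,l}.\nonumber
\end{align}
Put $\mathcal Q(G)=\bigcap_{\epsilon>0}\mathcal Q_\epsilon(G)$ and $\mathcal A(G)=\bigcap_{\epsilon>0}\mathcal A_\epsilon(G)$.
\end{definition}

\begin{remark}
Given an $\epsilon$-packing and $\theta>0$, let $P_l$ project onto the eigenvectors of $B_l$ with eigenvalue at least $\theta$. Since $\theta P_l\preceq B_l\preceq P_l+\theta\,\Id$,
\begin{align}
\tau(P_l)\ge\tau(B_l)-\theta,\qquad\tau(P_lP_k)\le\epsilon/\theta^2\quad(\{l,k\}\in\mathcal E).\label{thr}
\end{align}
Thus $\mathcal Q(G)$ is unchanged if only projections are allowed. It is the asymptotic version of the projective packings used in \cite{mrv}.
\end{remark}

\begin{theorem}\label{th1}
For the Gaussian BIS with $a<1$, put $\epsilon(a,b)=a/4+3\sqrt{b/a}$. Every graph $G$ satisfies
\begin{align}
\mathcal A(G)&\subseteq\mathcal R(G)\subseteq\mathcal A_{\epsilon(a,b)}(G),\label{t1a}\\
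\mathcal Q(G)&\subseteq\tfrac1C\,\mathcal C(G)\subseteq\mathcal Q_{\epsilon(a,b)}(G).\label{t1b}
\end{align}
In particular, for fixed $G$, $\frac1C\mathcal C(G)\to\mathcal Q(G)$ as $a\to0$ and $b/a\to0$.
\end{theorem}

The {\em theta body} $\THB(G)$ consists of the vectors $(r_l)$ for which some positive semidefinite matrix $M$, indexed by $\{0\}\cup\mathcal V$, satisfies
\begin{align}
M_{00}=1,\qquad M_{0l}=M_{ll}=r_l,\qquad M_{lk}=0\quad(\{l,k\}\in\mathcal E).\label{theta}
\end{align}
It is compact and convex, and it is closed under decreasing coordinates toward zero. The maximum of $\sum_lr_l$ over it is $\vartheta(G)$ \cite{lovasz,gls,ls}.

\begin{theorem}\label{th2}
For the Gaussian BIS with $a=1$ and fixed $G$, $\frac1C\mathcal C(G)\to\THB(G)$ as $b\to0$.
\end{theorem}

The limit under noiseless enrollment can therefore be computed by semidefinite programming. Under noisy enrollment we have the following.

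\begin{theorem}\label{th3}
Let $\kappa>1$. There is a binary BIS with rational crossover probabilities for which no algorithm, given an arbitrary graph $G$, returns a rational number between $\bar C(G)/\kappa$ and $\kappa\bar C(G)$. The same holds for every Gaussian BIS with $a<1$ whose $\epsilon(a,b)$ is below a positive threshold depending only on $\kappa$.
\end{theorem}

For such a binary BIS, no rule that effectively assigns to each $G$ finitely many mutual-information constraints, with auxiliary variables on given finite alphabets, can describe $\mathcal C(G)$. Some condition on the channels is necessary for this, as the next elementary result shows. Its proof, in Appendix D, uses random binning as in \cite{gunlu}.

\begin{proposition}\label{prop}
Suppose that the alphabets are finite and $P_{Y|X}$ is a degraded version of $P_{Z|X}$, or that the BIS is Gaussian with $a\le b$. Let $Y,Y'$ be two enrollment measurements of the same symbol. Then
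\[
\mathcal C(G)=\{(R_l):\ 0\le R_l\le C,\quad R_l+R_k\le2C-I(Y;Y')\text{ on every edge}\}.
\]
\end{proposition}

If $G$ has no edges, the bounds in (\ref{t1a}) coincide, and scalar $B_l$ give the constraints of \cite{yyo}. As a numerical example, let $G$ be the pentagon. For the Gaussian BIS, the largest value of $\sum_lR_l/C$ is as follows.
\begin{center}
\begin{tabular}{lc}
\hline
identical channels, $a=b$ & $5/2$\\
noiseless enrollment, in the limit $b\to0$ & $\sqrt5$\\
noisy enrollment, in the limit $a\to0$, $b/a\to0$ & $2$\\
\hline
\end{tabular}
\end{center}
For the last line, a point $r\in\mathcal Q(G)$ is realized in a tracial ultraproduct of matrix algebras by projections that are exactly orthogonal on edges. There,
$r_2+r_5=\tau(P_2\vee P_5)+\tau(P_2\wedge P_5)\le(1-r_1)+(1-r_3-r_4)$, and an independent set gives equality.

In general, subspaces do better than coordinates. There are 18 vectors in $\mathbb R^4$ that form nine orthogonal bases, with each vector in two of them \cite{cabello}. Independent sets of their orthogonality graph have at most four vertices, so splitting coordinates gives a sum rate of at most $4C$. Projecting blocks of four symbols onto the 18 vectors gives $4.5C$.

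\section{Proof of Theorem \ref{th1}}\label{sec4}

A {\em description of length $m$} for system $l$ is a finite-valued function of $Y_l^m$ and private randomness. Lemmas \ref{lem1}--\ref{lem3} reduce the coding problem to one about descriptions. They hold for finite-alphabet and Gaussian BISs, and are proved by standard arguments in Appendix A.

\subsection{Achievability (Direct) Part}

\begin{lemma}\label{lem1}
Let $T_l$ be descriptions of length $m$, and let a nonnegative tuple satisfy
\begin{align*}
m(R_{I,l}+R_{S,l})&\le I(T_l;Z^m),\\
m(R_{J,l}-R_{I,l})&\ge H(T_l)-I(T_l;Z^m),\\
m(R_{L,l}-R_{I,l})&\ge I(T_l;X^m)-I(T_l;Z^m).
\end{align*}
For every $\delta>0$ and all large $n$, there are codes satisfying (\ref{d1})--(\ref{d3}) and $\frac1nI(U_l;U_k)\le\frac1mI(T_l;T_k)$ for $l\neq k$.
\end{lemma}

\begin{lemma}\label{lem2}
Let $T_l$ be descriptions of length $m$, and let $\Delta_l\ge0$ satisfy $\Delta_l+\Delta_k\ge I(T_l;T_k)$ on every edge. Then the vector with entries $\frac1m\max\{I(T_l;Z^m)-\Delta_l,0\}$ lies in $\mathcal C(G)$.
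\end{lemma}

Take a tuple in $\mathcal A(G)$ and $0<\eta<\frac12$. Put $\epsilon=\eta^3(1-a^2)$, and choose a $d\times d$ $\epsilon$-packing that satisfies (\ref{region}) to within $\eta$. All its eigenvalues are below $1$. Define $P_l$ as in (\ref{thr}) with $\theta=\eta$.

\step{Encoding (Enrollment)}
System $l$ cuts $Y_l^m$ into $N$ blocks of length $d$, where $m=dN$. Fix an orthonormal eigenbasis of $B_l$. For each eigenvector with eigenvalue $\lambda\ge\eta$, the encoder takes the inner product of every block with that vector and obtains a sequence $\tilde Y^N$. The same operation on $X^m$ and $Z^m$ gives $\tilde X^N$ and $\tilde Z^N$. These three sequences have the law of the original Gaussian BIS, and different eigenvectors give independent triples.

For large $N$, a Gaussian rate-distortion code maps $\tilde Y^N$ to an index $Q$ with mean squared error at most $1-\lambda$ and
\[
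\tfrac1NH(Q)\le-\tfrac12\log(1-\lambda)+\eta.
\]
Let $T_l$ be the list of these indices.

\step{Analysis of the Four Rates}
From $Q$ one can estimate $\tilde Z^N$ with mean squared error at most $1-ab\lambda$. Hence $\frac1NI(Q;\tilde Z^N)\ge-\frac12\log(1-ab\lambda)$. Next, $\tilde X^N$ is $\sqrt a\,\tilde Y^N$ plus independent Gaussian noise of variance $1-a$. The conditional entropy power inequality \cite{ek} gives
\[
\tfrac1NI(Q;\tilde X^N)\le-\tfrac12\log\big(a(1-\lambda)e^{-2\eta}+1-a\big)\le-\tfrac12\log(1-a\lambda)+\eta.
\]
The omitted eigenvalues contribute at most $\eta$ to $\varphi_{ab}$. Summing over the eigenvectors, we get
\begin{align}
\tfrac1mH(T_l)\le\varphi_1(B_l)+\eta,\quad
\tfrac1mI(T_l;X^m)\le\varphi_a(B_l)+\eta,\quad
\tfrac1mI(T_l;Z^m)\ge\varphi_{ab}(B_l)-\eta.\label{ach}
\end{align}

\step{Analysis of Unlinkability}
On an edge, let $\sigma_j$ be the singular values of $P_lP_k$, so that $\sum_j\sigma_j^2=d\,\tau(P_lP_k)$. The canonical correlations of $P_lY_l^d$ and $P_kY_k^d$ are $a\sigma_j$. By (\ref{thr}),
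\begin{align}
I(P_lY_l^d;P_kY_k^d)=-\tfrac12\sum_j\log(1-a^2\sigma_j^2)\le\frac{d\,\tau(P_lP_k)}{2(1-a^2)}\le d\eta.\label{link}
\end{align}
Thus $I(T_l;T_k)\le m\eta$. By (\ref{ach}), Lemma \ref{lem1} applies to a tuple within $O(\eta)$ of the given one. Since $\eta$ is arbitrary, $\mathcal A(G)\subseteq\mathcal R(G)$.

For $r\in\mathcal Q(G)$, choose instead an $\epsilon$-packing with $\tau(B_l)\ge r_l-\eta$, and let $T_l$ be a fine quantization of $P_lY_l^d$. Then $I(T_l;Z^d)$ approaches $dC\tau(P_l)\ge dC(r_l-2\eta)$. By (\ref{link}), Lemma \ref{lem2} applies with $\Delta_l=d\eta$. Letting $\eta\to0$ gives $Cr\in\mathcal C(G)$.

\subsection{Converse Part}

\begin{lemma}\label{lem3}
If a tuple is achievable, then for every $\eta>0$ there are descriptions $U_l$ of some length $n$ such that $I(U_l;U_k)\le n\eta$ on every edge and
\begin{align*}
n(R_{I,l}+R_{S,l}-\eta)&\le I(U_l;Z^n),\\
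n(R_{J,l}-R_{I,l}+\eta)&\ge I(U_l;Y_l^n)-I(U_l;Z^n),\\
n(R_{L,l}-R_{I,l}+\eta)&\ge I(U_l;X^n)-I(U_l;Z^n).
\end{align*}
\end{lemma}

In the next two lemmas the BIS is Gaussian, $a=1$ is allowed, and the $U_l$ are arbitrary descriptions of length $n$. Put $t=ab/(1-ab)$. With new independent standard Gaussian vectors $N_l$, define
\begin{align}
O_l=tY_l^n+\sqrt t\,N_l,\qquad V_l=(U_l,O_l),\qquad\hat Y_l=\E[Y_l^n\mid V_l],\qquad\hat B_l=\E[\hat Y_l\hat Y_l^{\mathsf T}].
\end{align}
Up to scaling, $(Y_l^n,O_l)$ has the law of $(Y_l^n,Z^n)$, so $I(Y_l^n;O_l)=nC$. Also $0\preceq\hat B_l\preceq\Id$.

\begin{lemma}\label{lem4}
There is an $n\times n$ matrix $B_l$ with $0\preceq B_l\preceq\hat B_l$ such that
\begin{align}
I(U_l;Z^n)&\le n\varphi_{ab}(B_l)\le nC\tau(\hat B_l),\label{l4a}\\
I(U_l;Y_l^n)-I(U_l;Z^n)&\ge n\big(\varphi_1(B_l)-\varphi_{ab}(B_l)\big),\label{l4b}\\
I(U_l;X^n)-I(U_l;Z^n)&\ge n\big(\varphi_a(B_l)-\varphi_{ab}(B_l)\big).\label{l4c}
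\end{align}
\end{lemma}
\noindent(Proof)\quad See Appendix B.\qed

\begin{lemma}\label{lem5}
If $l\ne k$, $ab\le\frac12$, and $I(U_l;U_k)\le nab/2$, then
\begin{align}
\tfrac1n\big|\E\langle\hat Y_l,\hat Y_k\rangle\big|&\le3\sqrt{ab},\label{l5a}\\
\tau(\hat B_l\hat B_k)&\le a/4+3\sqrt{b/a}.\label{l5b}
\end{align}
\end{lemma}
\noindent(Proof)\quad Put $\rho=\sqrt{ab}$. Given $Y_l^n$, the vector $O_l$ is independent of $(U_l,V_k)$, and likewise with $l$ and $k$ exchanged. Therefore
\begin{align}
I(V_l;V_k)=I(U_l;U_k)+I(U_l;O_k|U_k)+I(O_l;V_k|U_l)\le n\rho^2/2+2nC.\label{vv}
\end{align}
Let $\E_0$ denote expectation when $(Y_l^n,V_l)$ and $(Y_k^n,V_k)$ are drawn independently from their marginal laws. For either sign,
\begin{align*}
\pm\rho\,\E\langle\hat Y_l,\hat Y_k\rangle
&\overset{\rm(a)}\le I(V_l;V_k)+\log\E_0\,e^{\pm\rho\langle\hat Y_l,\hat Y_k\rangle}\\
&\overset{\rm(b)}\le I(V_l;V_k)+\log\E_0\,e^{\pm\rho\langle Y_l^n,Y_k^n\rangle}\\
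&\overset{\rm(c)}\le n\rho^2/2+3nC\overset{\rm(d)}\le3n\rho^2,
\end{align*}
where
\begin{enumerate}[label=(\alph*)]
\item is the Donsker--Varadhan inequality,
\item is Jensen's inequality, since $\E_0[\langle Y_l^n,Y_k^n\rangle\mid V_l,V_k]=\langle\hat Y_l,\hat Y_k\rangle$,
\item uses (\ref{vv}) and $\E_0\,e^{\pm\rho\langle Y_l^n,Y_k^n\rangle}=(1-\rho^2)^{-n/2}=e^{nC}$,
\item uses $C\le\rho^2\log2$ for $\rho^2\le\frac12$.
\end{enumerate}
This proves (\ref{l5a}).

Now let $g_l(y)=\E[\hat Y_l\mid Y_l^n=y]$. The variables $V_l$ and $V_k$ are produced from $Y_l^n$ and $Y_k^n$ with independent randomness, so $\E\langle\hat Y_l,\hat Y_k\rangle=\E\langle g_l(Y_l^n),g_k(Y_k^n)\rangle$. The function $g_l$ has mean zero, and $\E[g_l(Y_l^n)(Y_l^n)^{\mathsf T}]=\E[\hat Y_l(Y_l^n)^{\mathsf T}]=\hat B_l$. Hence
\[
g_l(y)=\hat B_ly+h_l(y),
\]
where $h_l$ contains only Hermite polynomials of degree at least two. Since $\E|g_l|^2\le\E|\hat Y_l|^2$,
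\[
\E|h_l|^2\le\tr\hat B_l-\tr\hat B_l^2\le n/4.
\]
The vectors $Y_l^n$ and $Y_k^n$ are standard Gaussian with coordinatewise correlation $a$. Components of different degrees are therefore uncorrelated, and the inner product of the components of degree $j$ is multiplied by $a^j$. By the Cauchy--Schwarz inequality,
\[
\E\langle\hat Y_l,\hat Y_k\rangle\ge a\tr(\hat B_l\hat B_k)-a^2n/4.
\]
Together with (\ref{l5a}), this gives (\ref{l5b}).\qed

\step{Analysis of the Four Rates}
Take an achievable tuple and apply Lemma \ref{lem3} with $\eta\le ab/2$. The family $(\hat B_l)$ is an $\epsilon(a,b)$-packing. For $ab\le\frac12$ this is Lemma \ref{lem5}, and otherwise $\epsilon(a,b)>1$. Since $0\preceq B_l\preceq\hat B_l$, the family $(B_l)$ of Lemma \ref{lem4} is also such a packing. By Lemmas \ref{lem3} and \ref{lem4}, it satisfies (\ref{region}) to within $\eta$. Letting $\eta\to0$ proves the outer bound in (\ref{t1a}).

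The same lemmas give
\begin{align}
R_{I,l}+R_{S,l}\le C\tau(\hat B_l)+\eta.\label{sumconv}
\end{align}
A packing remains a packing when its matrices are scaled down, so the outer bound in (\ref{t1b}) follows. Finally, the compact sets $\mathcal Q_\epsilon(G)$ decrease to $\mathcal Q(G)$ as $\epsilon\downarrow0$, and hence converge to it.\qed

\section{Proof of Theorem \ref{th2}}\label{sec5}

\subsection{Achievability (Direct) Part}
Let $r\in\THB(G)$, with $M$ as in (\ref{theta}). Let $(X,(\Gamma_l)_l)$ be centered Gaussian with covariance $M$. Then $\Gamma_l=r_lX+\Xi_l$, where the vector $\Xi$ is independent of $X$. On every edge, $\Gamma_l$ and $\Gamma_k$ are independent.

Since $a=1$, all encoders see the same block $X_0,X_1,\dots,X_m$. A fixed measurable map turns $X_0$ into $m$ independent copies of $\Xi$. With them, encoder $l$ forms $\Gamma_l^m$ from $X_1,\dots,X_m$ and takes a fine quantization as $T_l$. Adjacent descriptions are independent, and
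\[
I(\Gamma_l;Z)=-\tfrac12\log(1-br_l)\ge br_l/2.
\]
Apply Lemma \ref{lem2} with $\Delta_l=0$, refine the quantizers, and let $m\to\infty$. This gives $\frac b2\THB(G)\subseteq\mathcal C(G)$, and $b/(2C)\to1$ as $b\to0$.

\subsection{Converse Part}
Let $b\le\frac12$. For an achievable tuple, apply Lemma \ref{lem3} with $\eta\le b/2$. Let $M$ be the Gram matrix of $X^n$ and the $\hat Y_l$ under the inner product $\frac1n\E\langle\cdot,\cdot\rangle$. Because $Y_l^n=X^n$, we have $M_{00}=1$ and $M_{0l}=M_{ll}=\tau(\hat B_l)$. By (\ref{l5a}), $|M_{lk}|\le3\sqrt b$ on every edge. By (\ref{sumconv}), whose derivation holds for $a=1$, we have $R_l\le CM_{ll}+\eta$.

The positive semidefinite matrices with $M_{00}=1$, $M_{0l}=M_{ll}$, and $|M_{lk}|\le3\sqrt b$ on edges form a compact set. So every point of $\frac1C\mathcal C(G)$ is dominated by the diagonal of one of them. As $b\downarrow0$, these sets decrease to the set of matrices in (\ref{theta}), which proves the theorem.\qed

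\begin{remark}
The rates in the direct part survive slight enrollment noise. For a fixed finite-valued measurable map $f$, $\Pr\{f(Y_l^{m+1})\ne f(X^{m+1})\}\to0$ as $a\to1$. The dependence between adjacent descriptions then tends to zero, and Lemma \ref{lem2} removes it at a vanishing cost.
\end{remark}

\section{Proof of Theorem \ref{th3}}\label{sec6}

Let $\beta_\epsilon(G)$ be the maximum of $\frac1{|\mathcal V|}\sum_lr_l$ over $\mathcal Q_\epsilon(G)$. An {\em exact packing of density $\omega$} is a family of projections with $P_lP_k=0$ on edges and $\frac1{|\mathcal V|}\sum_l\tau(P_l)=\omega$. For the binary BIS with $a\le\frac14$ and $b=a^2$, we first show that
\begin{align}
\bar C(G)&\ge a^3\Big(\frac{\omega}{64\log(1/a)}-2a\Big)\quad\text{if $G$ has an exact packing of density }\omega,\label{binlow}\\
\bar C(G)&\le3a^3\beta_{6\sqrt a}(G).\label{binup}
\end{align}
We then construct graphs with a gap large enough to absorb the factor $\log(1/a)$.

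\subsection{Achievability (Direct) Part}
Orthogonal projections of a vector of bits need not be independent. The encoders therefore first turn their bits into variables that are very nearly jointly Gaussian.

\step{Encoding (Enrollment)}
Let $\gamma$ be the standard Gaussian density. Put $\lambda=(8\log(1/a))^{-1/2}$, and let $\psi(x)=\lambda x$ for $|\lambda x|\le1$ and $\psi(x)=0$ otherwise. For each observed bit $Y_l$, encoder $l$ privately draws a real number $\Gamma_l$ with density
\[
\gamma(x)\big(1+Y_l\psi(x)\big).
\]
Each $\Gamma_l$ is exactly standard Gaussian. Given a $d\times d$ exact packing, let $T_l$ be a fine quantization of $P_l\Gamma_l^d$.

Write $q=\E[\Gamma_l^2;\,|\Gamma_l|>1/\lambda]$. Then $q\le e^{-1/(4\lambda^2)}\,\E[\Gamma_l^2e^{\Gamma_l^2/4}]=2\sqrt2\,a^2\le3a^2$, and
\[
\mu_1:=\E[\Gamma_l\psi(\Gamma_l)]=\lambda(1-q)\ge\lambda/2,\qquad\mu_2:=\E[\psi(\Gamma_l)^2]=\lambda^2(1-q)\le1.
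\]

\step{Analysis of Unlinkability}
For $l\neq k$, the pair $(\Gamma_l,\Gamma_k)$ has density $\gamma(x)\gamma(x')(1+u)$, where $u=a\psi(x)\psi(x')$. Its correlation is $c=a\mu_1^2$. Let $D$ be its relative entropy with respect to the Gaussian pair with the same covariance. With $\E_0$ denoting expectation under $\gamma\times\gamma$,
\begin{align*}
D&\overset{\rm(a)}=\E_0[(1+u)\log(1+u)]+\tfrac12\log(1-c^2)\\
&\overset{\rm(b)}\le\tfrac12a^2\mu_2^2+a^4-\tfrac12a^2\mu_1^4
\overset{\rm(c)}\le a^2q+a^4\le4a^4,
\end{align*}
where
\begin{enumerate}[label=(\alph*)]
\item holds because the logarithm of a Gaussian density is quadratic,
\item holds because $u$ is symmetric under $\E_0$, $|u|\le a$, and the even part of $(1+u)\log(1+u)$ is $\sum_{j\ge1}\frac{u^{2j}}{2j(2j-1)}\le\frac12u^2+u^4$,
\item uses $\mu_1^4=\mu_2^2(1-q)^2$ and $\mu_2\le1$.
\end{enumerate}
Under the Gaussian law, $P_l\Gamma_l^d$ and $P_k\Gamma_k^d$ are independent on an edge, since their cross-covariance is $cP_lP_k=0$. Mutual information is at most the relative entropy with respect to any product law. Data processing therefore gives $I(T_l;T_k)\le dD\le4da^4$.

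\step{Analysis of Identification and Secrecy Rates}
We have $\E[\Gamma_l|Z]=a^{3/2}\mu_1Z$, and the error of this estimate has variance $1-a^3\mu_1^2$. The vector $P_l\Gamma_l^d$ is standard Gaussian on the range of $P_l$. The maximum entropy bound gives
\[
I(P_l\Gamma_l^d;Z^d)\ge-\frac{d\,\tau(P_l)}2\log(1-a^3\mu_1^2)\ge\frac{d\,\tau(P_l)\,a^3}{64\log(1/a)}.
\]
Lemma \ref{lem2} with $\Delta_l=2da^4$ and ever finer quantizers proves (\ref{binlow}).

\subsection{Converse Part}
Put $a'=\sin(\pi a/2)$, $\rho'=\sin(\pi a^{3/2}/2)$, and $b'=\rho'^2/a'<1$. Two standard jointly Gaussian variables with correlation $x$ have signs with correlation $\frac2\pi\arcsin x$. So in the Gaussian BIS with parameters $(a',b')$, the signs of each pair $(Y_l,Y_k)$ and $(Y_l,Z)$ have the same law as that pair in the binary BIS.

Take the binary descriptions of Lemma \ref{lem3} and apply them to the signs of the Gaussian measurements. Each $I(U_l;U_k)$ is unchanged, and no $I(U_l;Z^n)$ decreases. From $a\le a'\le\pi a/2$ and $\rho'\le\pi a^{3/2}/2$ we get
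\[
\epsilon(a',b')=a'/4+3\rho'/a'\le6\sqrt a,\qquad-\tfrac12\log(1-\rho'^2)\le\rho'^2\le3a^3.
\]
Lemmas \ref{lem4} and \ref{lem5}, with $\eta\to0$, now give (\ref{binup}).

\subsection{Reduction From the Halting Problem}

\begin{lemma}\label{lem6}
There are an integer $\Lambda\ge2$, a number $0<\sigma<1$, and positive rationals $\epsilon_i\le\Lambda^{-2^i}$ with $\log(1/\epsilon_i)=O(9^i)$ that have the following property. From a Turing machine and $i\ge0$ one can compute a graph $G_i$ such that
\begin{enumerate}[label=(\roman*)]
\item if the machine halts, $G_i$ has an exact packing of density $\Lambda^{-2^i}$;
\item if it does not halt, $\beta_{\epsilon_i}(G_i)\le(\sigma/\Lambda)^{2^i}$.
\end{enumerate}
\end{lemma}
\noindent(Proof)\quad See Appendix C.\qed

\medskip
Take the binary BIS with $\sqrt a=\epsilon_i/6$ and $b=a^2$. Its crossover probabilities are rational and do not depend on the machine. For large $i$ we have $2a\le2\sqrt a\,\Lambda^{-2^i}\le\Lambda^{-2^i}/(128\log(1/a))$. By (\ref{binlow}) and (\ref{binup}),
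\[
\bar C(G_i)\ge\frac{a^3\Lambda^{-2^i}}{128\log(1/a)}\quad\text{if the machine halts},\qquad
\bar C(G_i)\le3a^3(\sigma/\Lambda)^{2^i}\quad\text{otherwise}.
\]
The ratio of the two bounds is $\sigma^{-2^i}/(384\log(1/a))$. It tends to infinity because $\log(1/a)=O(9^i)$. Fix $i$ for which it exceeds $\kappa^2$. Comparing an approximation of $\bar C(G_i)$ within a factor $\kappa$ with one fixed rational threshold would then decide the halting problem.

For the Gaussian BIS, fix $i$ with $\sigma^{-2^i}>\kappa^2$, and let $\epsilon(a,b)\le\epsilon_i$. By (\ref{t1b}), $\bar C(G_i)/C$ is at least $\Lambda^{-2^i}$ if the machine halts and at most $(\sigma/\Lambda)^{2^i}$ otherwise. The same conclusion follows.\qed

\section{Conclusions and Future Works}\label{sec7}

We added pairwise unlinkability to the BIS of \cite{yy} and found that the relative quality of the two channels decides the form of the answer. When the enrollment channel is a degraded version of the identification channel, $\mathcal C(G)$ is an explicit polytope. For Gaussian bio-data and vanishing identification SNR, noiseless enrollment leads to the theta body. If the enrollment SNR also vanishes, but more slowly, the limit is given by packings of projections. For suitable fixed binary or Gaussian channels, the capacity is not computable from the graph.

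Theorems \ref{th1} and \ref{th2} determine the region only in the stated limits. Its form for $b\to0$ at a fixed $0<a<1$ is open. The binary channels in Theorem \ref{th3} are very noisy, and we do not know whether uncomputability persists at moderate noise. It also remains to find the corresponding regions when a record must be unlinkable to the pooled records of several systems.

\appendices
\section{Proofs of Lemmas \ref{lem1}--\ref{lem3}}

We omit the index $l$ where possible. The templates of other individuals are independent of $(J,S,Z^n)$. For a code satisfying (\ref{d1}), Fano's inequality therefore gives $H(S|J,Z^n)\le\log2+\delta\log M_S$. Moreover,
\begin{align}
H(S)=I(S;J)+I(S;Z^n|J)+H(S|J,Z^n),\label{hs}
\end{align}
and $I(S;Z^n|J)\le nC$. With (\ref{d2}), this shows $\log M_S=O(n)$ for small $\delta$. Hence, for large $n$,
\begin{align}
H(S|J,Z^n)=O(n\delta),\qquad I(S;Z^n|J)\ge nR_S-O(n\delta).\label{fano}
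\end{align}

\step{Proof of Lemma \ref{lem1}}
Let $Z'$ be $Z^m$, finely quantized if necessary, so that $I(T;Z')$ is as close to $I(T;Z^m)$ as we wish. The values of $(T,Z')$ on consecutive blocks form a finite-alphabet BIS with bio-data $T$ and noiseless enrollment. We use the direct part of \cite[Theorem 1]{yy} with auxiliary variable $T$. Per block, it achieves any identification rate $R\le I(T;Z')$ together with secrecy rate $I(T;Z')-R$ and template rate $H(T|Z')+R$. The secret constructed there is almost uniform in the sense of (\ref{d2}).

This gives all of (\ref{d1})--(\ref{d3}) except the privacy condition, with $R_S$ raised to $R_S'=\frac1mI(T;Z^m)-R_I$. The Markov chain $(J,S)-X^n-Z^n$ and (\ref{fano}) give
\begin{align*}
I(X^n;J)&=I(X^n;J,S)-I(X^n;S|J)\\
&\le\tfrac nmI(T;X^m)-I(Z^n;S|J)\le\tfrac nmI(T;X^m)-nR_S'+O(n\delta),
\end{align*}
which is at most $nR_L+O(n\delta)$. The bound on $I(U_l;U_k)$ follows by data processing.\qed

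\step{Proof of Lemma \ref{lem2}}
Systems with $I(T_l;Z^m)\le\Delta_l$ store nothing. For the others, take $N$ blocks and let $T_l'$ be the index of $T_l^N$ in a random binning of rate $h_l=H(T_l)-\Delta_l-\eta>0$. The binnings are independent across systems. We have $h_l<H(T_l)$, and $h_l+h_k<H(T_l,T_k)$ on edges. Under these conditions, \cite[Theorem 1]{yag} states that each $T_l'$ and each adjacent pair $(T_l',T_k')$ approach the uniform law in expected total variation.

There are finitely many vertices and edges, so we can fix binnings that work for all of them. Then $H(T_l')=Nh_l-o(N)$, $I(T_l';T_k')=o(N)$ on edges, and
\[
I(T_l';Z^{mN})\ge H(T_l')-NH(T_l|Z^m)=N\big(I(T_l;Z^m)-\Delta_l-\eta\big)-o(N).
\]
Apply Lemma \ref{lem1} to the $T_l'$ with $R_{J,l}=R_{L,l}=H(T_l)/m$. Let $N\to\infty$ and then $\eta\to0$.\qed

\step{Proof of Lemma \ref{lem3}}
Take the records of codes with small $\delta$ and large $n$. Let $W$ be uniform and let $\mathcal J$ be the database. Fano's inequality gives
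\[
(1-\delta)\log M_I-\log2\le I(W;Z^n|\mathcal J)\le I(W,\mathcal J;Z^n)=I(J;Z^n).
\]
So $nR_I\le I(J;Z^n)+O(n\delta)$, and adding (\ref{fano}) gives the first inequality. For $A=Y^n$ or $A=X^n$, the chain $U-A-Z^n$ gives
\[
I(J;A)=I(J;Z^n)+I(J;A|Z^n)\ge I(J;Z^n)+I(U;A)-I(U;Z^n)-H(S|J,Z^n).
\]
The other two inequalities follow from (\ref{d3}), (\ref{fano}), and $\log M_J\ge I(J;Y^n)$.\qed

\section{Proof of Lemma \ref{lem4}}

The argument is a form of the single-crossing property of minimum mean squared error (MMSE) matrices; see \cite{bustin}. Write $Y=Y_l^n$ and $U=U_l$. Let $O(s)=sY+N(s)$, where $N(\cdot)$ is an independent Brownian motion in $\mathbb R^n$, and put
\[
\Sigma_s=\E\,\mathrm{Cov}(Y\mid U,O(s)).
\]
Then $\Sigma_t=\Id-\hat B_l$. Each $\Sigma_s$ is positive definite, because $U$ is finite-valued and $Y$ has a density given $O(s)$.

Let $u<s$ and $e=Y-\E[Y\mid U,O(u)]$. From $(U,O(u),O(s))$ one can compute $(s-u)e+N(s)-N(u)$. The best linear estimate of $e$ from this vector has error covariance $(\Sigma_u^{-1}+(s-u)\Id)^{-1}$. By the Markov chain $(U,Y)-O(s)-O(u)$, this matrix is an upper bound on $\Sigma_s$. Hence $\Sigma_s^{-1}-s\,\Id$ is nondecreasing in $s$, and it starts at $\Sigma_0^{-1}\succeq\Id$.

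Define $K=(\Sigma_t^{-1}-t\,\Id)^{-1}$ and $B_l=\Id-K$. Then $\Sigma_t\preceq K\preceq\Id$, so $0\preceq B_l\preceq\hat B_l$. The monotonicity gives
\begin{align}
\Sigma_u\succeq(K^{-1}+u\,\Id)^{-1}\quad(u\le t),\qquad\Sigma_u\preceq(K^{-1}+u\,\Id)^{-1}\quad(u\ge t).\label{cross}
\end{align}
The I-MMSE formula \cite{gsv}, applied with and without conditioning on $U$, gives
\begin{align}
I(U;O(s))=\frac12\int_0^s\Big(\frac n{1+u}-\tr\Sigma_u\Big)du.\label{immse}
\end{align}
If $\Sigma_u$ is replaced by $(K^{-1}+u\,\Id)^{-1}$, the right-hand side becomes
\[
\tfrac12\big(n\log(1+s)-\log\det(\Id+sK)\big)=n\varphi_{s/(1+s)}(B_l).
\]
Now $I(U;Z^n)=I(U;O(t))$ and $t/(1+t)=ab$. Integrating (\ref{cross}) over $[0,t]$ gives the first inequality in (\ref{l4a}). The second holds because $-\frac12\log(1-abx)\le Cx$ on $[0,1]$, by convexity. Integrating over $[t,s]$ gives
\[
I(U;O(s))-I(U;Z^n)\ge n\big(\varphi_{s/(1+s)}(B_l)-\varphi_{ab}(B_l)\big).
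\]
Since $I(U;Y)\ge I(U;O(s))$, letting $s\to\infty$ proves (\ref{l4b}). For $a<1$, the choice $s=a/(1-a)$ gives $I(U;O(s))=I(U;X^n)$ and proves (\ref{l4c}). For $a=1$, (\ref{l4c}) is (\ref{l4b}).\qed

\section{Proof of Lemma \ref{lem6}}

We use the following form of $\mathrm{MIP}^*=\mathrm{RE}$, from \cite{mip} and \cite[Theorem 6.10]{dong}; see also \cite[Sect.\ 1 and Theorem 2.2]{cm}. There are constants $\Lambda$ and $s<1$ and an algorithm that maps a Turing machine to a finite two-player game, with $\Lambda$ answers per question and a rational question distribution $\pi(x,y)$. If the machine halts, the game has a perfect finite-dimensional synchronous strategy. Otherwise, every finite-dimensional entangled strategy wins with probability at most $s$.

Call $(x,u,y,v)$ {\em losing} if $\pi(x,y)>0$ and the answers $u,v$ are rejected. In matrix terms, the two cases give the following.
\begin{itemize}
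\item If the machine halts, there are projections with $\sum_uP_{xu}=\Id$ and $P_{xu}P_{yv}=0$ on losing tuples. To obtain them, restrict the tracial state of the strategy to one matrix block of positive weight. Doubling the dimension makes the matrices real.
\item Otherwise, let $E_{xu},F_{yv}\succeq0$ satisfy $\sum_uE_{xu}\preceq\Id$ and $\sum_vF_{yv}\preceq\Id$. Completing them to measurements on a maximally entangled state shows that
\begin{align}
\sum_{x,y}\pi(x,y)\sum_{(u,v)\text{ accepted}}\tau(E_{xu}F_{yv})\le s.\label{sound}
\end{align}
\end{itemize}

\step{The Graph $G_0$}
We use a weighted variant of the game graph of \cite{mrv}. Let $N$ be a common denominator of $\pi$, and let $\pi_1,\pi_2$ be its marginals. Create a class of $N\pi_1(x)$ vertices for each question-answer pair $(x,u)$ of the first player. Create a class of $N\pi_2(y)$ vertices for each pair $(y,v)$ of the second. Join two classes completely if they are different answers of one player to one question, or if they belong to different players and form a losing tuple. There are $2N\Lambda$ vertices. If the machine halts, the projections above form an exact packing of density $1/\Lambda$.

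Suppose that the machine does not halt. Take an $\epsilon$-packing, $\epsilon\le1$, with average normalized trace $\beta$. From each nonempty class choose a matrix of largest trace. For one question, let $B_1,\dots,B_\Lambda$ be the chosen matrices, and put
\[
D_u=(\Id-B_u)^{1/2},\qquad K_u=B_u^{1/2}D_{u-1}\cdots D_1,\qquad E_u=K_u^{\mathsf T}K_u.
\]
The sum of the $E_u$ telescopes to a matrix $\preceq\Id$. Since $(\Id-D_j)^2\preceq B_j$, we have $\|B_u^{1/2}(\Id-D_j)\|_2\le\sqrt\epsilon$ for $j\ne u$. Also
\[
B_u^{1/2}-K_u=\sum_{j<u}B_u^{1/2}(\Id-D_j)D_{j-1}\cdots D_1.
\]
All factors are contractions, so $\|E_u-B_u\|_2\le\xi:=2\Lambda\sqrt\epsilon$.

Doing this for every question gives $E_{xu}$ and $F_{yv}$, with sums $E_x$ and $F_y$. On a losing tuple, $\tau(E_{xu}F_{yv})\le\epsilon+2\xi\le3\xi$. From $\tau((\Id-E_x)(\Id-F_y))\ge0$ we get $\tau(E_xF_y)\ge\tau(E_x)+\tau(F_y)-1$. Thus (\ref{sound}) gives
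\[
s\ge2\Lambda\beta-2\Lambda\xi-1-3\Lambda^2\xi,\qquad\text{so}\qquad\Lambda\beta\le\tfrac{1+s}2+5\Lambda^3\sqrt\epsilon.
\]
Fix $\sigma\in(0,1)$ with $\sigma^2>(1+s)/2$. There is then a positive rational $\epsilon_0$, independent of the machine, such that
\begin{align}
\beta_{\epsilon_0}(G_0)\le\sigma^2/\Lambda,\qquad\epsilon_0\le\sigma(1-\sigma)(\sigma/\Lambda)^2.\label{base}
\end{align}

\step{Squaring the Gap}
The lexicographic square $G[G]$ has vertex set $\mathcal V\times\mathcal V$. Two vertices $(g,h)$ and $(g',h')$ are adjacent if $g,g'$ are adjacent, or if $g=g'$ and $h,h'$ are adjacent. An exact packing $(P_g)$ of density $\omega$ gives the exact packing $(P_g\otimes P_h)$ of density $\omega^2$. We claim that, for every $G$ and $0<\eta<1$,
\begin{align}
\beta_{(\eta/4)^9}(G[G])\le\beta_\eta(G)^2+\eta.\label{square}
\end{align}

Put $\theta=\eta/4$ and take a $\theta^9$-packing $(B_{gh})$. Let $A_g$ be the average of $B_{gh}$ over $h$, and let $\Pi_g$ project onto its eigenvectors with eigenvalue at least $\theta^4$. The $A_g$ form a $\theta^9$-packing of $G$. By (\ref{thr}), the $\Pi_g$ form a $\theta$-packing, so the average of $\tau(\Pi_g)$ is at most $\beta_\eta(G)$. It suffices to show, for each $g$, that
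\begin{align}
\tau(A_g)\le\tau(\Pi_g)\beta_\eta(G)+2\theta.\label{fibre}
\end{align}

We have $\tau(A_g(\Id-\Pi_g))\le\theta^4$, which gives (\ref{fibre}) when $\tau(\Pi_g)<\theta$. Assume $\tau(\Pi_g)\ge\theta$. Call $h$ good if $\tau(B_{gh}(\Id-\Pi_g))\le\theta^2$. By Markov's inequality, at most a fraction $\theta^2$ of the $h$ are not good. For adjacent good $h,h'$,
\[
\|B_{gh}^{1/2}\Pi_gB_{gh'}^{1/2}\|_2\le\|B_{gh}^{1/2}B_{gh'}^{1/2}\|_2+\|B_{gh}^{1/2}(\Id-\Pi_g)\|_2\le2\theta.
\]
On the range of $\Pi_g$, assign $\Pi_gB_{gh}\Pi_g$ to good $h$ and $0$ to the others. In the normalized trace of that range, the products on edges have trace at most $4\theta^2/\tau(\Pi_g)\le\eta$. These matrices therefore contribute at most $\tau(\Pi_g)\beta_\eta(G)$ to $\tau(A_g)$. The $h$ that are not good, and the parts of the good ones outside the range, contribute at most $\theta^2$ each. This proves (\ref{fibre}) and (\ref{square}).

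\step{Iteration}
Put $G_{i+1}=G_i[G_i]$, $\epsilon_{i+1}=(\epsilon_i/4)^9$, and $y_i=(\sigma/\Lambda)^{2^i}$. Then $\log(1/\epsilon_i)=O(9^i)$, and (i) follows by tensor products. From (\ref{base}) and $\epsilon_{i+1}\le\epsilon_i^2$ we get $\epsilon_i\le\sigma(1-\sigma)y_i^2\le\Lambda^{-2^i}$.

If the machine does not halt, then $\beta_{\epsilon_i}(G_i)\le\sigma y_i$ for all $i$. This holds for $i=0$ by (\ref{base}), and (\ref{square}) gives the induction step
\[
\beta_{\epsilon_{i+1}}(G_{i+1})\le\sigma^2y_i^2+\epsilon_i\le\sigma y_{i+1}.
\]
This proves (ii).\qed

\section{Proof of Proposition \ref{prop}}

For the direct part, apply Lemma \ref{lem2} with $m=1$, $T_l=Y_l$ (finely quantized in the Gaussian case), and $\Delta_l=C-R_l$.

For the converse, take the descriptions of Lemma \ref{lem3}. We have $I(U_l;Z^n)\le nC$, and degradedness gives
\[
I(Y_l^n;Y_k^n|U_l)\le I(Y_l^n;Z^n|U_l)=nC-I(U_l;Z^n)\le n(C-R_l+\eta).
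\]
On an edge,
\begin{align*}
nI(Y;Y')&=I(U_l;U_k)+I(U_l;Y_k^n|U_k)+I(Y_l^n;Y_k^n|U_l)\\
&\le n\eta+I(Y_l^n;Y_k^n|U_k)+I(Y_l^n;Y_k^n|U_l)\le n(2C-R_l-R_k+3\eta).
\end{align*}
Let $\eta\to0$.\qed

\end{document}
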